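# Optimal Dividends and Reinsurance for Collaborating Business Lines: When Is the Diffusion Approximation Valid?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an insurer with finitely many independent, collaborating Cramér–Lundberg lines. It combines proportional and excess-of-loss reinsurance, priced by the expected value principle, and maximizes discounted dividends. We compare its value $V_n$ under the usual large-portfolio scaling with the solution $g$ of the diffusion model, which exists whenever the claims $Y_i$ have finite means. For unbounded dividend rates, and with no further assumption on the claims, we prove that $V_n\to g$ if and only if
$$\Lambda_i:=\limsup_{y\to\infty}\frac{y\,\mathbb E(Y_i-y)^+\,\log \mathbb E(Y_i\wedge y)^2}{\mathbb E(Y_i\wedge y)^2}$$
vanishes for every line. For one line, $\limsup V_n=e^{\Lambda_1}g$. For any number of lines, $V_n\to e^{\max_i\Lambda_i}g$ when the upper limits above are limits. Thus finite variance is not necessary, and attraction to the normal law is not sufficient. For bounded dividend rates and claims attracted to stable laws with indices in $(1,2]$, we identify the limit of $V_n$. It equals $g$ exactly when the smallest index is at least a critical value. If all per-claim treaties are allowed, the approximation is valid in either dividend regime if and only if every claim tail is $o(y^{-2})$.

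**Keywords:** optimal dividends, excess-of-loss reinsurance, collaborating lines, diffusion approximation, heavy tails, limited liability.

## 1 Introduction

Since de Finetti (1957), an insurer has often been valued by the discounted dividends that it can pay before ruin. When reinsurance is also controlled, the value in the Cramér–Lundberg (CL) model can be characterized as a viscosity solution (Azcue and Muler, 2005), but it is rarely explicit. Most explicit strategies are therefore derived from the diffusion approximation of Iglehart (1969) and Grandell (1977). The basic result for excess-of-loss reinsurance is due to Asmussen et al. (2000).

Boonen and Dela Vega (2025) solve the diffusion problem for two lines that collaborate in the sense of Albrecher et al. (2017). They treat bounded and unbounded dividend rates and find that the proportional component of the treaty is not needed. They also record two reservations. First, this conclusion rests on two moments of the retained claims and may fail in the CL model. Second, claims with infinite variance are excluded, although every finite retention level leads to finite coefficients.

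These reservations raise one question. An insurer with excess-of-loss cover retains only bounded claims. Is the diffusion solution then correct for a large portfolio, whatever the tails of the original claims? The difficulty is that shareholders do not pay the deficit at ruin. They can collect premiums for large claims that they will never pay in full. This incentive is familiar in economics (Gollier et al., 1997), but it is absent from a model with continuous paths. We determine when it survives in the limit and how much it is worth.

The closest earlier results give sufficient conditions for convergence. Bäuerle (2004) treats proportional reinsurance and bounded dividend rates in a finite-variance setting. Cohen and Young (2021) treat unbounded dividend rates without reinsurance. They obtain the rate $n^{-1/2}$ under exponential moment conditions and note that their method does not cover Pareto or lognormal claims. Related results concern ruin and drawdown probabilities (Liang et al., 2020; Azcue et al., 2023) and general pure-jump control problems (Abeille et al., 2023). Stable approximations of uncontrolled reserves appear in Furrer et al. (1997). We know of no earlier necessary and sufficient condition for the dividend–reinsurance problem.

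We assume throughout independent lines, claims with finite means, and the expected value principle. Reinsurance may be cheap or non-cheap. The contributions are as follows.

1. For unbounded dividend rates, the diffusion approximation is valid if and only if all $\Lambda_i$ vanish (Theorem 5.1). If the upper limits defining the $\Lambda_i$ are limits, the true limit is $e^{\max_i\Lambda_i}g$, while the excess-of-loss strategies of the diffusion model earn only $g$. For claims attracted to stable laws with smallest index $\alpha\in(1,2)$, the value grows like $n^{(2-\alpha)^2/(2\alpha)+o(1)}$ (Theorem 5.2).

2. For bounded dividend rates and claims attracted to stable laws with smallest index $\alpha\in(1,2]$, the values converge. The limit is $g$ if and only if $\alpha\ge\alpha^*$, where $\alpha^*<2$ for cheap reinsurance and $\alpha^*=2$ otherwise. For cheap reinsurance, equal dividend weights and sufficiently small $\alpha$, we find the limit in closed form (Theorem 4.1).

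3. If arbitrary per-claim treaties are allowed, the approximation is valid if and only if $y^2\,\mathbb P(Y_i>y)\to0$ for all $i$ (Theorem 5.3).

Section 2 sets up the two models. Section 3 compares two kinds of strategies and states a verification theorem. Sections 4 and 5 contain the main results for bounded and unbounded dividend rates. Section 6 gives examples, Section 7 the proofs, and Section 8 the conclusion. The verification theorem is proved in Appendix A.

## 2 Model

There are $m\ge1$ independent lines and a real scale parameter $n\ge1$. Claims of Line $i$ arrive at Poisson times $t_{i,k}$ with intensity $n\lambda_i$. Their sizes are $Y_{i,k}/\sqrt n$, where the $Y_{i,k}$ are independent copies of a strictly positive variable $Y_i$ with distribution $F_i$ and finite mean. Write $\overline F_i=1-F_i$ and
$$\mu_i(y)=\mathbb E(Y_i\wedge y),\qquad \sigma_i^2(y)=\mathbb E(Y_i\wedge y)^2,\qquad S_i(y)=y\,\mathbb E(Y_i-y)^+ .$$

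The insurer's loading is $\kappa_i^0/\sqrt n$ and the reinsurer's is $\kappa_i/\sqrt n$, with $0<\kappa_i^0\le\kappa_i$. Put
$$d=\sum_i\lambda_i(\kappa_i-\kappa_i^0)\,\mathbb EY_i,\qquad Q_\infty=\sum_i\lambda_i\kappa_i\,\mathbb EY_i>d .$$
Cheap reinsurance is the case $d=0$. This is the scaling of Bäuerle (2004) and Cohen and Young (2021). After a change of units, it describes fixed claim laws with small loadings and a small discount rate.

Under a treaty $h_i$, Line $i$ retains $h_i(y)/\sqrt n$ of a claim $y/\sqrt n$. A *combined treaty* is $h_i(y)=\theta_iy\wedge\pi_i$, with $\theta_i\in(0,1]$ and $\pi_i\in[0,\infty]$. A *general treaty* is any measurable function with $0\le h_i(y)\le y$.

Capital moves between the lines without cost, including at the instant of a claim. Hence only the aggregate reserve matters. If $C_i$ denotes the cumulative dividends of Line $i$, this reserve is
$$X(t)=x+\int_0^t\Big[\sum_i\lambda_i(\sqrt n+\kappa_i)\int h_{i,s}\,\mathrm dF_i-d\Big]\mathrm ds-\sum_i\sum_{t_{i,k}\le t}\frac{h_{i,t_{i,k}}(Y_{i,k})}{\sqrt n}-\sum_iC_i(t).$$
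The ruin time is $\tau=\inf\{t\ge0:X(t)<0\}$.

**Definition 2.1.** A strategy is *admissible* if, in the filtration of the claims, the treaties are predictable and the $C_i$ are adapted, nondecreasing and right-continuous, with $C_i(0-)=0$. For *bounded dividend rates*, we require $\mathrm dC_i=c_i(t)\,\mathrm dt$ with $0\le c_i\le\overline c_i$, where $\overline c_i>0$. For *unbounded dividend rates*, lump sums are allowed up to the positive part of the current reserve.

Fix $\delta>0$ and weights $a_i>0$, normalized by $\max_ia_i=1$. Define
$$V_n(x)=\sup\ \mathbb E\sum_ia_i\int_{[0,\tau]}e^{-\delta t}\,\mathrm dC_i(t),$$
where the supremum is over admissible strategies with combined treaties. Let $\widetilde V_n\ge V_n$ be the value with general treaties. Both are finite and nondecreasing.

To treat the two dividend regimes together, set $f(p)=\sum_i\overline c_i(a_i-p)^+$ for bounded rates. For unbounded rates, set $f(p)=0$ if $p\ge1$ and $f(p)=\infty$ otherwise.

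All functions of the reserve are extended by zero to $(-\infty,0)$. Let $\mathcal C$ be the class of nonnegative, continuous, nondecreasing, concave functions on $[0,\infty)$ whose derivative is locally Lipschitz on $(0,\infty)$. Note that $x\phi'(x)\le\phi(x)$ for $\phi\in\mathcal C$. With
$$\Delta\phi(x,u)=\phi(x-u)-\phi(x)+u\phi'(x),$$
the discounted generator of the CL model is
$$\mathcal L_n^h\phi(x)=\sum_i\lambda_i\Big\{\kappa_i\,\mathbb E h_i(Y_i)\,\phi'(x)+n\,\mathbb E\,\Delta\phi\big(x,h_i(Y_i)/\sqrt n\big)\Big\}-d\phi'(x)-\delta\phi(x).$$
Its diffusion counterpart, optimized over finite excess-of-loss retention levels, is
$$\mathcal H\phi=\sup_{\pi\in[0,\infty)^m}\sum_i\lambda_i\Big\{\kappa_i\mu_i(\pi_i)\phi'+\tfrac12\sigma_i^2(\pi_i)\phi''\Big\}-d\phi'-\delta\phi .$$
If $\phi'\ge0\ge\phi''$, maximizing claim by claim gives
$$\mathcal H\phi=\sum_i\lambda_i\,\mathbb E\max_{0\le u\le Y_i}\Big\{\kappa_iu\phi'+\tfrac12u^2\phi''\Big\}-d\phi'-\delta\phi. \tag{2.1}$$
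For $\phi'>0$, this equals $(Q(r)-d)\phi'-\delta\phi$, where $r=\phi'/|\phi''|\in(0,\infty]$, $Q(\infty)=Q_\infty$ and
$$Q(r)=\sum_i\lambda_i\Big[\kappa_i\mu_i(\kappa_ir)-\frac{\sigma_i^2(\kappa_ir)}{2r}\Big].$$
The maximizing retention levels are $\pi_i=\kappa_ir$. Since $Q'(r)=\frac12\sum_i\lambda_i\mathbb E(\kappa_i\wedge (Y_i/r))^2$, the function $Q$ is a concave $C^1$ bijection from $[0,\infty)$ onto $[0,Q_\infty)$ with $Q'>0$. Put
$$\gamma_0=\frac{\delta}{\delta+Q'(0)}=\frac{2\delta}{2\delta+\sum_i\lambda_i\kappa_i^2}.$$

**Lemma 2.2.** *There is $g\in\mathcal C\cap C^2(0,\infty)$ with $g(0)=0$ and $g'>0$ such that $r=g'/|g''|$ is nondecreasing and the following hold.*

1. *For bounded rates, $g$ is bounded and $\mathcal Hg+f(g')=0$. Moreover, $r(x)=\bar r$ for large $x$, where $\delta\bar r+Q(\bar r)=d+\sum_i\overline c_i$.*
2. *For unbounded rates, there is $b\in(0,\infty)$ such that $\mathcal Hg=0$ and $g'>1$ on $(0,b)$, while $\mathcal Hg\le0$ and $g'=1$ on $[b,\infty)$.*
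3. *As $x\downarrow0$, $x/r(x)$ tends to $1-\gamma_0$ if $d=0$, and to $0$ if $d>0$.*

The proof is in Section 7.1. For two lines, cheap reinsurance and finite variances, $g$ is the value function of Boonen and Dela Vega (2025), up to the normalization of the weights. The exponent $\gamma_0$ appears in their Remark 5.4.

We use two measures of the claim tails. The first is
$$\Lambda_i=\limsup_{y\to\infty}\frac{S_i(y)\log\sigma_i^2(y)}{\sigma_i^2(y)}\in[0,\infty]. \tag{2.2}$$
If $Y_i$ has finite variance, then $S_i(y)\to0$ and $\Lambda_i=0$.

**Definition 2.3.** Line $i$ has *index* $\alpha_i\in(1,2)$ if $\overline F_i$ is regularly varying with exponent $-\alpha_i$. It has *index* $\alpha_i=2$ if $S_i(y)/\sigma_i^2(y)\to0$.

Having index $\alpha_i$ amounts to being attracted to a stable law of that index (Feller, 1971, Section XVII.5). Every line with $\Lambda_i<\infty$ has index 2.

## 3 The Gain of Retaining Large Claims

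We first show that the strategy of the diffusion model earns $g$ in the limit, whatever the tails.

For $R,\eta>0$, use pure excess-of-loss treaties with $\pi_i=\kappa_i\min\{r(X(t-)),R\}$. For bounded rates, let Line $i$ pay at rate $\overline c_i$ when $g'(X)<a_i$. For unbounded rates, let a line of weight one pay everything above $b$. Stop paying at the first time $\zeta$ at which $X<\eta$. Denote the payoff by $J_{n,R,\eta}(x)$.

**Proposition 3.1.** *For every $x>0$,*
$$\lim_{\eta\downarrow0}\ \limsup_{R\to\infty}\ \limsup_{n\to\infty}\,|J_{n,R,\eta}(x)-g(x)|=0 .$$
*In particular, $\liminf_nV_n(x)\ge g(x)$.*

*Proof.* For large $n$, the drift above $\eta$ (and below the barrier, if there is one) lies between two positive constants. The feedback rule therefore defines a process.

The retained claims are $O(n^{-1/2})$, and $g''$ is uniformly continuous on $[\eta/2,\infty)$. Capping $r$ at $R$ lowers the expression maximized in $\mathcal Hg$ by at most $(Q_\infty-Q(R))g'$. By Taylor's formula,
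$$|\mathcal L_n^hg+f(g')|\le(Q_\infty-Q(R))g'(\eta)+o(1),$$
uniformly on $[\eta,\infty)$ for bounded rates and on $[\eta,b]$ for unbounded rates.

The dividends satisfy $g'(X)\sum_i\mathrm dC_i=\sum_ia_i\,\mathrm dC_i-f(g'(X))\,\mathrm dt$, and $0\le g(X(\zeta))\le g(\eta)$. Dynkin's formula gives, for $x\ge\eta$,
$$|J_{n,R,\eta}(x)-g(x)|\le g(\eta)+\delta^{-1}(Q_\infty-Q(R))g'(\eta)+o(1).\qquad\square$$

These strategies are thus asymptotically optimal at $x$, in the order of limits above, if and only if $V_n(x)\to g(x)$.

The competing strategy buys no excess-of-loss cover on one line and retains a proportion that grows with the reserve. For $\gamma\in(0,1)$ and $z>0$, let
$$\Gamma_i(\gamma,z)=\mathbb E\big[((1-Y_i/z)^+)^\gamma-1+\gamma Y_i/z\big].$$

**Lemma 3.2.** *Let dividend rates be unbounded and $0<\ell<K:=z/\sqrt n$. If $n\lambda_i\Gamma_i(\gamma,z)\ge\delta+d/\ell$, then*
$$V_n(x)\ge K^{1-\gamma}(x^\gamma-\ell^\gamma),\qquad \ell\le x\le K .$$

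*Proof.* Take $\theta_i=X(t-)/K$ and $\pi_i=\infty$, and set $\pi_j=0$ for $j\ne i$. Continue until the first time $\zeta$ at which $X=K$ or $X<\ell$. In the first case, pay the whole reserve through a line of weight one.

A claim $Y$ of Line $i$ multiplies the reserve by $1-Y/z$. The drift on $[\ell,K]$ is positive because $\Gamma_i\le\mathbb EY_i/z$. For $w(x)=x^\gamma$ and $x\in[\ell,K]$,
$$\mathcal L_n^hw(x)\ge x^\gamma\,[n\lambda_i\Gamma_i(\gamma,z)-d/\ell-\delta]\ge0 .$$
Hence $x^\gamma\le K^\gamma\,\mathbb E[e^{-\delta\zeta};X(\zeta)=K]+\ell^\gamma$. The payoff is $K\,\mathbb E[e^{-\delta\zeta};X(\zeta)=K]$. $\square$

For $\eta>0$, fix a smooth probability density $\chi_\eta$ with compact support in $(0,\eta)$. Write
$$v^\eta(x)=\int v(x+u)\chi_\eta(u)\,\mathrm du,\qquad x\ge0.$$
Smoothing a value function to obtain a classical supersolution is a known device; see, e.g., Krylov (2000).

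**Theorem 3.3 (Verification theorem).** *Let $\eta>0$.*

1. *Suppose that $\phi\in\mathcal C$, $\varepsilon\ge0$, and $\mathcal L_n^h\phi+f(\phi')\le\varepsilon$ on $[\eta,\infty)$ for all combined treaties. Then $V_n(x)\le\phi(x+\eta)+\varepsilon/\delta$ for $x\ge0$.*
2. *For all combined treaties, $\mathcal L_n^hV_n^\eta+f((V_n^\eta)')\le0$ on $(0,\infty)$.*

*Both statements also hold for $\widetilde V_n$ and general treaties.*

## 4 Bounded Dividend Rates

For $\alpha\in(1,2)$, define
$$\begin{aligned}
\mathcal D_\alpha w(x)&=\alpha\int_0^\infty\Delta w(x,xu)\,u^{-1-\alpha}\,\mathrm du\\
&=\frac{xw'(x)}{\alpha-1}-x\int_0^1[w'(x-xu)-w'(x)]\,u^{-\alpha}\,\mathrm du-w(0).
\end{aligned} \tag{4.1}$$
The second form follows by integration by parts. Up to a positive factor depending on $x$, this is the generator of a spectrally negative stable process killed below zero.

Let $\mathcal W_\alpha$ be the set of bounded $w\in\mathcal C\cap C^2(0,\infty)$ such that
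$$\max\{\mathcal Hw+f(w'),\ \mathcal D_\alpha w\}\le0\quad\text{on }(0,\infty).$$
It contains the constant $f(0)/\delta$. Put $U_\alpha=\inf_{w\in\mathcal W_\alpha}w$ and $U_2=g$. The critical index is
$$\alpha^*=\inf\big(\{2\}\cup\{\beta\in(1,2):\mathcal D_\beta g\le0\text{ on }(0,\infty)\}\big).$$

**Theorem 4.1.** *Let dividend rates be bounded. Suppose that every line has an index, and let $\alpha=\min_i\alpha_i$.*

1. *$V_n(x)\to U_\alpha(x)$ for every $x>0$.*
2. *$U_\alpha=g$ on $(0,\infty)$ if and only if $\alpha\ge\alpha^*$. If $d>0$, then $\alpha^*=2$. If $d=0$, then*
$$1+\gamma_0\le\alpha^*\le2-\inf_{x>0}\frac{x}{r(x)}<2 .$$
3. *Suppose that $d=0$, all $a_i=1$, and $\alpha\le1+\gamma_0$. With $\overline c=\sum_i\overline c_i$ and $x_*=(2-\alpha)\bar r$,*
$$U_\alpha(x)=\frac{\overline c}{\delta}\begin{cases}(2-\alpha)(x/x_*)^{\alpha-1}&\text{if }0<x\le x_*,\\ 1-(\alpha-1)e^{-(x-x_*)/\bar r}&\text{if }x\ge x_*.\end{cases} \tag{4.2}$$

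The function $g$ depends on the claims only through $d$ and the restrictions of the $F_i$ to $[0,\kappa_i\bar r]$. For cheap reinsurance, we can therefore change the tails while keeping $g$ and $\alpha^*$ fixed. The diffusion solution stays correct down to the index $\alpha^*$ and fails below it.

## 5 Unbounded Dividend Rates

The next theorem is our main result. Parts 1 and 2 require nothing of the claims beyond finite means.

**Theorem 5.1.** *Let dividend rates be unbounded, let $\Lambda=\max_i\Lambda_i$, and fix any $x>0$.*

1. *$V_n(x)\to g(x)$ if and only if $\Lambda=0$.*
2. *With the convention $e^\infty=\infty$,*
$$e^{\Lambda}g(x)\le\limsup_{n\to\infty}V_n(x)\le e^{\Lambda_1+\dots+\Lambda_m}g(x).$$
*In particular, $\limsup_nV_n(x)=e^\Lambda g(x)$ if at most one $\Lambda_i$ is nonzero.*
3. *If the upper limit in (2.2) is a limit for every $i$, then $V_n(x)\to e^\Lambda g(x)$.*

Lemma 3.2 explains the constant. For a line of index 2, it applies with $1-\gamma$ close to $2S_i(z)/\sigma_i^2(z)$ and $\log K$ close to $\frac12\log\sigma_i^2(z)$. One unit of spare capital can then be turned into about $K^{1-\gamma}\approx e^{\Lambda_i}$ units of expected discounted dividends. This multiplies the whole value function. The condition $\Lambda_i=0$ resembles one that Bojanić and Seneta (1971) introduced for slowly varying functions.

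For a line of index below 2, $\Lambda_i=\infty$ and the divergence is polynomial.

**Theorem 5.2.** *Let dividend rates be unbounded. Suppose that every line has an index and that $\alpha=\min_i\alpha_i<2$. Then, for every $x>0$,*
$$\lim_{n\to\infty}\frac{\log V_n(x)}{\log n}=\frac{(2-\alpha)^2}{2\alpha}.$$

In the diffusion model, general treaties bring no improvement (Boonen and Dela Vega, 2025, Remark 3.3). In the CL model, they change the condition for validity.

**Theorem 5.3.** *For either bounded or unbounded dividend rates, $\widetilde V_n\to g$ pointwise on $(0,\infty)$ if and only if $y^2\overline F_i(y)\to0$ for every $i$.*

## 6 Examples

Consider one line with $\overline F(y)=y^{-2}\exp(\beta(\log y)^p)$ for large $y$, where $\beta>0$ and $0<p<1$. With $u=\log y$,
$$S(y)\sim e^{\beta u^p},\qquad \sigma^2(y)\sim\frac{2u^{1-p}}{\beta p}e^{\beta u^p},\qquad \frac{S(y)\log\sigma^2(y)}{\sigma^2(y)}\sim\frac{\beta^2p}{2}u^{2p-1}.$$
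All these laws are attracted to the normal law, but they lead to three different outcomes for unbounded rates. The table lists them together with other one-line cases.

| Tail $\overline F(y)$ | $\lim V_n$, bounded rates | $\lim V_n$, unbounded rates | $\widetilde V_n\to g$ |
|---|---|---|---|
| $o(y^{-2})$ | $g$ | $g$ | yes |
| $\sim cy^{-2}$, $c>0$ | $g$ | $g$ | no |
| $y^{-2}e^{\beta(\log y)^p}$, $0<p<\frac12$ | $g$ | $g$ | no |
| $y^{-2}e^{\beta\sqrt{\log y}}$ | $g$ | $e^{\beta^2/4}g$ | no |
| $y^{-2}e^{\beta(\log y)^p}$, $\frac12<p<1$ | $g$ | $\infty$ | no |
| index $\alpha\in(1,2)$ | $U_\alpha$ | $\infty$ | no |

For an explicit critical index, take $m=1$, $\lambda_1=\kappa_1=\overline c_1=1$, $d=0$ and $\delta=\frac12$. Let $\overline F(y)=y^{-\alpha}$ for $y\ge1$, with $\alpha\in(1,2)$. Then $Q(r)=r/2$ on $[0,1]$, $\bar r=1$ and $\gamma_0=\frac12$. For every $\alpha$,
$$g(x)=\sqrt{2x}\quad(x\le\tfrac12),\qquad g(x)=2-e^{1/2-x}\quad(x\ge\tfrac12).$$
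The two bounds in Theorem 4.1 coincide, so $\alpha^*=\frac32$. The limit is $g$ for $\alpha\ge\frac32$ and (4.2) for $\alpha\le\frac32$. For instance, $g(1/8)=0.5$, whereas $U_{5/4}(1/8)=\frac32\,6^{-1/4}\approx0.96$.

## 7 Proof of Main Results

We use the following facts from Bingham et al. (1987, Sections 1.2–1.6). If $L$ is slowly varying and $\varepsilon>0$, then $L(z)=z^{o(1)}$, and Potter's bound gives $L(Kz)\le2K^\varepsilon L(z)$ for all $K\ge1$ and all large $z$. If $\overline F$ is regularly varying with exponent $-\alpha\in(-2,-1)$, then $\overline F(zu)/\overline F(z)\to u^{-\alpha}$ locally uniformly in $u>0$, and Karamata's theorem gives
$$\int_0^zy\overline F(y)\,\mathrm dy\sim\frac{z^2\overline F(z)}{2-\alpha},\qquad\int_z^\infty\overline F(y)\,\mathrm dy\sim\frac{z\overline F(z)}{\alpha-1}. \tag{7.1}$$

### 7.1 Proof of Lemma 2.2

We use $t=-\log g'$ as the independent variable, as in Taksar and Zhou (1998). For bounded rates, let $c(t)=\sum_i\overline c_i\mathbf 1\{a_i>e^{-t}\}$ for $t\in\mathbb R$. For unbounded rates, let $c=0$ and restrict to $t<0$. We solve
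$$q'(t)=\delta Q^{-1}(q(t))+q(t)-d-c(t)$$
backward in $t$. For bounded rates, we start from $q=Q(\bar r)$ for large $t$. For unbounded rates, we start from $q(0-)=Q_\infty$ and separate variables.

The right-hand side is locally Lipschitz and increasing in $q\in[0,Q_\infty)$, and $c$ is a nondecreasing step function. As $t$ decreases, the solution therefore stays at or above the current equilibrium. It is positive and nondecreasing in $t$, and $q_0=q(-\infty)$ solves $\delta Q^{-1}(q_0)+q_0=d$.

Define
$$\Phi(t)=\delta^{-1}\big[e^{-t}(q(t)-d)+f(e^{-t})\big].$$
Then $\Phi'=e^{-t}Q^{-1}(q)>0$, and $\Phi$ has a finite positive limit at the right end of its domain. If $d>0$, then $q_0<d$, so $\Phi$ has a unique zero $t_0$. If $d=0$, then $q'/q\to1/(1-\gamma_0)>1$ as $t\to-\infty$. In this case $\Phi(-\infty)=0$, and we put $t_0=-\infty$.

For $t>t_0$, set
$$x(t)=\int_{t_0}^te^u\Phi'(u)\,\mathrm du\le e^t\Phi(t),\qquad g(x(t))=\Phi(t).$$
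Then $g'=e^{-t}$ and $r=x'(t)=Q^{-1}(q)$. The definition of $\Phi$ says that $\mathcal Hg+f(g')=0$.

For bounded rates, $x(t)\to\infty$, which proves part 1. For unbounded rates, put $b=x(0-)$ and extend $g$ with slope one. Since $r(b-)=\infty$, the extension is $C^2$. Since $\delta g(b)=Q_\infty-d$, we have $\mathcal Hg(x)=-\delta(x-b)$ for $x\ge b$. This proves part 2.

If $d>0$, then $r(0+)=Q^{-1}(q(t_0))>0$. If $d=0$, l'Hôpital's rule gives $q/x\to\delta+Q'(0)$, while $q/r\to Q'(0)$. This proves part 3. $\square$

### 7.2 Preliminary estimates

**Lemma 7.1.** *If Line $i$ has index 2, then $\sigma_i^2$ is slowly varying and $\mathbb E(Y_i\wedge z)^3=o(z\sigma_i^2(z))$. If the ratio in (2.2) converges to $\Lambda_i\in(0,\infty)$, then $\log\sigma_i^2(y)\sim2\sqrt{\Lambda_i\log y}$.*

*Proof.* The function $M=\sigma_i^2+2S_i$ satisfies $yM'(y)=2S_i(y)$. Hence $M\sim\sigma_i^2$ and $yM'/M\to0$, which gives slow variation. For $\beta\in(0,1)$,
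$$\mathbb E(Y_i\wedge z)^3=\tfrac32\int_0^zy\,\mathrm d\sigma_i^2(y)\le\tfrac32z\big[\beta\sigma_i^2(z)+\sigma_i^2(z)-\sigma_i^2(\beta z)\big].$$
This proves the second claim. For the last claim, the derivative of $(\log M)^2$ with respect to $\log y$ is $4S_i\log M/M$, which tends to $4\Lambda_i$. $\square$

By (4.1), $\mathcal D_\alpha w(x)$ is continuous and nonincreasing in $\alpha$ when $w\in\mathcal C$. An antiderivative of $(1-u)^{\alpha-2}u^{-\alpha}$ is $-((1-u)/u)^{\alpha-1}/(\alpha-1)$. It follows that $\int_0^1[(1-u)^{\alpha-2}-1]u^{-\alpha}\mathrm du=1/(\alpha-1)$. If $w(0)=0$ and $w'>0$, we obtain
$$\mathcal D_\alpha w(x)=xw'(x)\int_0^1\Big[(1-u)^{\alpha-2}-\frac{w'(x-xu)}{w'(x)}\Big]u^{-\alpha}\,\mathrm du .$$
This yields a **sign rule** for such $w$: if $2-\alpha+vw''(v)/w'(v)$ is positive, zero, negative or nonpositive throughout $v\in(0,x)$, then so is $\mathcal D_\alpha w(x)$. In particular, for $w(x)=x^\gamma$ with $\gamma\in(0,1)$, the sign is that of $\gamma-\alpha+1$.

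Write $\|w\|_x=w(x)+xw'(x)+x^2\operatorname{ess\,sup}_{[x/2,x]}|w''|$.

**Lemma 7.2.** *Let Line $i$ have index $\alpha_i<2$, and let $R\ge0$. There is a function $\omega(z)\to0$ such that, for large $z$ and all $x>0$,*
$$\Big|\frac{\mathbb E[\Delta w(x,xY_i/z);Y_i>R]}{\overline F_i(z)}-\mathcal D_{\alpha_i}w(x)\Big|\le\omega(z)\|w\|_x .$$
*Here $w$ is any function with the properties defining $\mathcal C$, except that it need not be concave.*

*Proof.* Let $G_z(u)=\overline F_i(zu)/\overline F_i(z)$. For $R=0$, Fubini's theorem shows that the quotient equals
$$xw'(x)\int_1^\infty G_z(u)\,\mathrm du-x\int_0^1[w'(x-xu)-w'(x)]G_z(u)\,\mathrm du-w(0).$$
By (7.1) and Scheffé's lemma, $\int_0^\infty(u\wedge1)|G_z(u)-u^{-\alpha_i}|\,\mathrm du\to0$. Also, $G_z$ converges uniformly on $[\frac12,1]$.

The quantity $x|w'(x-xu)-w'(x)|$ is at most $u\|w\|_x$ for $u\le\frac12$, and its integral over $[\frac12,1]$ is at most $\|w\|_x$. This proves the case $R=0$. For $z\ge2R$, the event $\{Y_i\le R\}$ contributes at most $R^2z^{-2}\|w\|_x$ in absolute value, and $z^{-2}=o(\overline F_i(z))$. $\square$

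For $R\ge0$, the contribution of the large claims of Line $i$ is
$$T_i\phi(x)=n\,\mathbb E\big[\Delta\phi(x,h_i(Y_i)/\sqrt n);\,Y_i>R\big].$$

**Lemma 7.3.** *Let $\phi\in\mathcal C$ and $x>0$.*

*(a) For every general treaty and $0<k\le x$, we have $T_i\phi(x)\le\phi(x)S_i(\sqrt nk)/k^2$.*

*(b) Let $s>0$. Suppose that $-\phi''\ge s\phi'(x)/x$ a.e. on $(0,x)$, and that $2S_i(z)\le s(\sigma_i^2(z)-R^2)$ for all $z\ge\sqrt nx$. Then $T_i\phi(x)\le0$ for every combined treaty.*

*(c) Let Line $i$ have index $\alpha_i<2$, and let $c>0$. There is $z_0$, depending only on $c$, $R$ and $F_i$, such that $T_i\phi(x)\le0$ for every combined treaty, provided that $\sqrt nx\ge z_0$ and either*
$$\mathcal D_{\alpha_i}\phi(x)\le-c\|\phi\|_x\qquad\text{or}\qquad\phi(x)-x\phi'(x)\ge\frac{2x\phi'(x)}{\alpha_i-1}.$$

*Proof.* By concavity, $\Delta\phi(x,u)\le0$ for $u\le x$. For $u>x$,
$$\Delta\phi(x,u)=\phi'(x)(u-x)-[\phi(x)-x\phi'(x)]\le\phi'(x)(u-x)+\Delta\phi(x,x). \tag{7.2}$$
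Hence
$$T_i\phi(x)\le x\phi'(x)\,n\,\mathbb E\Big(\frac{Y_i}{\sqrt nx}-1\Big)^+\le\phi(x)\,n\,\mathbb E\Big(\frac{Y_i}{\sqrt nk}-1\Big)^+,$$
which is (a).

Now let $h_i(y)=\theta y\wedge\pi$. If $\pi\le\sqrt nx$, then $T_i\phi(x)\le0$. Otherwise, raising $\pi$ to infinity can only increase $T_i\phi(x)$, by (7.2). It therefore suffices to show that
$$E_z:=\mathbb E[\Delta\phi(x,xY_i/z);Y_i>R]\le0\qquad\text{for }z=\sqrt nx/\theta\ge\sqrt nx .$$

In case (b), Taylor's formula and (7.2) give
$$\Delta\phi(x,u)\le\phi'(x)\Big[(u-x)^+-\frac{s}{2x}(u\wedge x)^2\Big],\qquad u\ge0.$$
Thus $E_z\le x\phi'(x)z^{-2}\big[S_i(z)-\frac s2(\sigma_i^2(z)-R^2)\big]\le0$.

In case (c), the first alternative is covered by Lemma 7.2. For the second, (7.2) gives, when $z>R$,
$$E_z\le x\phi'(x)\,\mathbb E(Y_i/z-1)^+-[\phi(x)-x\phi'(x)]\,\overline F_i(z).$$
This is nonpositive for large $z$ by (7.1). $\square$

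The next proposition turns these estimates into upper bounds. It and Proposition 7.5 also hold for $\widetilde V_n$ and general treaties, with the same proofs.

**Proposition 7.4.** *Let $\phi_n\in\mathcal C$ satisfy $f(\phi_n')<\infty$. Suppose that $\phi_n$ converges in $C^2$ on compact subsets of $(0,\infty)$ to an unbounded function $\phi$ with $\mathcal H\phi+f(\phi')\le\varepsilon$, where $\varepsilon\ge0$. Suppose also that, for all $i$, $R>0$ and $\eta\in(0,1)$,*
$$T_i\phi_n\le o(1)\,\phi_n\quad\text{uniformly on }[\eta,\infty)\text{ and over the treaties}. \tag{7.3}$$
*Then $\limsup_nV_n(x)\le\phi(x)+\varepsilon/\delta$ for $x>0$.*

*Proof.* Let $\bar f=f(0)$ for bounded rates and $\bar f=0$ otherwise. Choose $x_1\ge\max\{1,4Q_\infty/\delta\}$ with $\delta\phi(x_1)>4\bar f$. Take $n$ large, so that in particular $R/\sqrt n<\eta/2$.

On $[x_1,\infty)$, claims with $Y_i\le R$ have $\Delta\phi_n\le0$. Hence
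$$\mathcal L_n^h\phi_n+f(\phi_n')\le\big(Q_\infty/x_1-\delta+o(1)\big)\phi_n+\bar f\le0 .$$

On $[\eta,x_1]$, apply Taylor's formula to the claims with $Y_i\le R$. Their contribution is bounded, up to $o(1)$, by the expected maximum in (2.1), because that maximum is nonnegative. For the other claims, use (7.3). Uniformly over the treaties,
$$\mathcal L_n^h\phi_n+f(\phi_n')\le\mathcal H\phi+f(\phi')+\phi'(\eta)\sum_i\lambda_i\kappa_i\,\mathbb E[Y_i;Y_i>R]+o(1).$$
Apply Theorem 3.3(1), and let $n\to\infty$, then $R\to\infty$, and then $\eta\downarrow0$. $\square$

**Proposition 7.5.** *Suppose that $V_n\to v<\infty$ pointwise on $(0,\infty)$ along a sequence $n\to\infty$. Then $w=v^\eta$ satisfies $\mathcal Hw+f(w')\le0$ on $(0,\infty)$. If some line has infinite variance, then $w$ is concave. If Line $i$ has index $\alpha_i<2$, then $\mathcal D_{\alpha_i}w\le0$.*

*Proof.* The $V_n$ are monotone, hence locally uniformly bounded along the sequence. So $W_n:=V_n^\eta\to w$ in $C^2$ on compact subsets of $[0,\infty)$.

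Apply Theorem 3.3(2) with $h_i(y)=y\wedge\pi_i$ for fixed finite $\pi_i$, and let $n\to\infty$. This gives the first claim. If $\sigma_i^2(\pi_i)\to\infty$ as $\pi_i\to\infty$, the resulting inequalities force $w''\le0$.

Finally, take $h_i(y)=y$ and $h_j=0$ for $j\ne i$. Then
$$\lambda_in\,\mathbb E\,\Delta W_n(x,Y_i/\sqrt n)\le\delta W_n(x)+dW_n'(x).$$
Divide by $n\overline F_i(\sqrt nx)\to\infty$ and use Lemma 7.2 with $z=\sqrt nx$ and $R=0$. $\square$

### 7.3 Proof of Theorem 4.1

#### Identifying the limit

If $\alpha<2$, let $w\in\mathcal W_\alpha$. If $\alpha=2$, let $w=g$. For $\varepsilon>0$, put
$$\phi(x)=w(x)+\varepsilon\Big[\frac{\alpha}{\alpha-1}+\log(1+x)\Big].$$
Then $\mathcal H\phi+f(\phi')\le\varepsilon Q_\infty$, and $x\phi'(x)\le B:=\sup w+\varepsilon$. We check (7.3) with $\phi_n=\phi$ for each kind of line.

- If $Y_i$ has finite variance, use Lemma 7.3(a) with $k=\eta$.
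- Suppose that Line $i$ has index 2 and infinite variance. On $(0,x)$ we have $-\phi''\ge\varepsilon/(1+x)^2$, while $\phi'(x)/x\le B/x^2$. For $x\ge\eta$ and large $n$, Lemma 7.3(b) applies with $s=\varepsilon\eta^2/(B(1+\eta)^2)$.
- Suppose that $\alpha_i<2$. By (4.1), $\mathcal D_{\alpha_i}\phi\le\mathcal D_\alpha\phi\le-\varepsilon$. Since $\phi\to\infty$ and $x\phi'\le B$, the second alternative in Lemma 7.3(c) holds beyond some $x_2$. The first holds on $[\eta,x_2]$ for some $c>0$.

Proposition 7.4 and $\varepsilon\downarrow0$ give $\limsup_nV_n\le w$. Hence $\limsup_nV_n\le U_\alpha$. For $\alpha=2$, Proposition 3.1 completes part 1.

Let $\alpha<2$. The $V_n$ are monotone and bounded by $f(0)/\delta$. By Helly's theorem, every sequence has a pointwise convergent subsequence. If $v$ is its limit, Proposition 7.5 gives $v^\eta\in\mathcal W_\alpha$. Thus $v(x)\ge v^\eta(x-\eta)\ge U_\alpha(x-\eta)$. The function $U_\alpha$ is concave, hence continuous on $(0,\infty)$. So $v\ge U_\alpha$, and part 1 follows.

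#### Determining the critical index

Part 1 settles $\alpha=2$, so let $\alpha<2$. If $\alpha\ge\alpha^*$, continuity and monotonicity in the index give $\mathcal D_\alpha g\le0$. Then $g\in\mathcal W_\alpha$ and $U_\alpha\le g$. Proposition 3.1 gives equality.

Conversely, suppose that $U_\alpha=g$. Proposition 7.5 gives $\mathcal D_\alpha g^\eta\le0$. As $\eta\downarrow0$, we have $g^\eta\to g$ locally in $C^2(0,\infty)$, $g^\eta(0)\to0$, and $0\le(g^\eta)'\le g'$. Dominated convergence in (4.1) gives $\mathcal D_\alpha g\le0$, so $\alpha\ge\alpha^*$.

The bounds on $\alpha^*$ follow from the sign rule, because $-xg''(x)/g'(x)=x/r(x)$. By Lemma 2.2(3), $\mathcal D_\beta g>0$ near zero for every $\beta<2$ if $d>0$, and for every $\beta<1+\gamma_0$ if $d=0$. If $d=0$, then $\inf_xx/r(x)>0$, since $r\le\bar r$. Moreover, $\mathcal D_\beta g\le0$ whenever $2-\beta\le\inf_xx/r(x)$.

#### Deriving the explicit solution

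Let $U$ be the right-hand side of (4.2). It is $C^2$ on $(0,\infty)$, and
$$-U'(x)/U''(x)=\min\{x/(2-\alpha),\bar r\}.$$
By the sign rule, $\mathcal D_\alpha U\le0$, with equality on $(0,x_*]$.

Since $\overline c=\delta\bar r+Q(\bar r)\le\delta\bar r/\gamma_0$, we have $U'(x_*)\le(\alpha-1)/\gamma_0\le1$. On $[x_*,\infty)$, also $\overline c-\delta U=\delta\bar rU'$. Hence, on that interval,
$$\mathcal HU+f(U')=\big(Q(\bar r)-\overline c+\delta\bar r\big)U'=0 .$$

On $(0,x_*]$, we have $(\mathcal HU+f(U'))/U'=\max\{A_1,A_2\}$, where
$$A_1(x)=Q\Big(\frac{x}{2-\alpha}\Big)-\frac{\delta x}{\alpha-1},\qquad A_2(x)=A_1(x)+\frac{\delta\bar r}{\alpha-1}\Big(\frac{x}{x_*}\Big)^{2-\alpha}-\overline c .$$
The inequalities $Q(r)\le Q'(0)r$ and $\alpha-1\le\gamma_0$ give $A_1\le0$. The function $A_2$ is concave, with $A_2(x_*)=0$ and $A_2'(x_*)=Q'(\bar r)/(2-\alpha)>0$. So $A_2\le0$ on $(0,x_*]$, and $U\in\mathcal W_\alpha$.

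It remains to show that $U\le w$ for each $w\in\mathcal W_\alpha$. Choosing $\pi=0$ gives $\delta w\ge f(w')$, so $w(\infty)\ge\overline c/\delta=U(\infty)$. If $U-w$ were positive somewhere, it would therefore have a positive maximum at some $x>0$.

Suppose that $x\le x_*$. Then $\Delta(U-w)(x,u)\le0$, with strict inequality for $u>x$. Hence $\mathcal D_\alpha w(x)>\mathcal D_\alpha U(x)=0$, a contradiction.

Suppose that $x>x_*$. At $x$ we have $w'=U'$, $w''\ge U''$ and $w<U$. Hence $\mathcal Hw+f(w')>\mathcal HU+f(U')=0$, again a contradiction. $\square$

### 7.4 Proof of Theorem 5.1

Part 1 follows from part 2 and Proposition 3.1. We prove parts 2 and 3 together.

#### Establishing the upper bound

We may assume that all $\Lambda_i$ are finite. Let $I$ be the set of lines with infinite variance, and fix $\varepsilon\in(0,1)$. For $i\in I$, define
$$K_i=\big[\sigma_i^2(\sqrt n)\big]^{1/2+\varepsilon},\qquad s_i=\frac{2(\Lambda_i+\varepsilon)}{\log\sigma_i^2(\sqrt n)}.$$
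Then $K_i\to\infty$ and $s_i\to0$, while
$$\rho:=\prod_{i\in I}K_i^{s_i}=\exp\Big[(1+2\varepsilon)\sum_{i\in I}(\Lambda_i+\varepsilon)\Big]$$
does not depend on $n$. For large $n$, put
$$g_0(x)=g(x)-x,\qquad\psi_n(x)=\int_0^x\prod_{i\in I}\max\{1,K_i/u\}^{s_i}\,\mathrm du,\qquad\phi_n=\rho g_0+\psi_n .$$
All three functions belong to $\mathcal C$, and $\phi_n'\ge1$. On compact subsets of $(0,\infty)$, $\psi_n(x)\to\rho x$ and $\phi_n\to\rho g$ in $C^2$.

We check (7.3). For $i\notin I$, use Lemma 7.3(a) with $k=\eta$. For $i\in I$, we use the linearity of $T_i$ and three estimates.

*The term $g_0$.* For $x\ge b$, we have $g_0'(x)=0$, so $T_ig_0(x)\le0$. Let $\eta\le x<b$. The function $|g''|=g'/r$ is nonincreasing. Hence, for $u<x$,
$$g_0'(x)=\int_x^b|g''|\le b\,|g''(u)|.$$
Since $S_i/\sigma_i^2\to0$ and $\sigma_i^2\to\infty$, Lemma 7.3(b) applies with $s=\eta/b$ for large $n$. Thus $T_ig_0\le0$ on $[\eta,\infty)$.

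*The term $\psi_n$ on $[\eta,K_i]$.* For $x\le K_i$ and a.e. $u<x$,
$$-\psi_n''(u)\ge s_i\psi_n'(u)/u\ge s_i\psi_n'(x)/x .$$
For $z\ge\eta\sqrt n$, we have $\sigma_i^2(z)\ge\eta^2\sigma_i^2(\sqrt n)$. By (2.2), for large $n$ and all such $z$,
$$\frac{2S_i(z)}{\sigma_i^2(z)}\le\frac{2\Lambda_i+\varepsilon}{\log\sigma_i^2(\sqrt n)+2\log\eta}\le s_i\Big(1-\frac{R^2}{\sigma_i^2(z)}\Big).$$
Lemma 7.3(b) gives $T_i\psi_n\le0$ on $[\eta,K_i]$.

*The term $\psi_n$ on $[K_i,\infty)$.* By Lemma 7.3(a), Lemma 7.1 and Potter's bound,
$$\frac{T_i\psi_n}{\psi_n}\le\frac{S_i(\sqrt nK_i)}{K_i^2}\le\frac{\sigma_i^2(\sqrt nK_i)}{K_i^2}\le2K_i^{\varepsilon-2}\sigma_i^2(\sqrt n)\to0,$$
because $(\frac12+\varepsilon)(2-\varepsilon)>1$.

Proposition 7.4 now gives $\limsup_nV_n\le\rho g$. Letting $\varepsilon\downarrow0$ proves the upper bound in part 2.

For part 3, assume that $0<\Lambda<\infty$ and let $I_+=\{i:\Lambda_i>0\}$. Take $\varepsilon<\min_{i\in I_+}\Lambda_i$. By Lemma 7.1, for $i\in I_+$,
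$$s_i\sim\frac{\Lambda_i+\varepsilon}{\sqrt{\Lambda_i\log\sqrt n}},\qquad\log K_i\sim(1+2\varepsilon)\sqrt{\Lambda_i\log\sqrt n}.$$
Both right-hand sides increase with $\Lambda_i$. So $s=\max_{I_+}s_i$ and $K=\max_{I_+}K_i$ satisfy $s\log K\to(1+2\varepsilon)(\Lambda+\varepsilon)$.

In $\psi_n$, replace the factors with $i\in I_+$ by the single factor $\max\{1,K/u\}^s$. Redefine $\rho$ as the limit of $K^s\prod_{i\in I\setminus I_+}K_i^{s_i}$. The three estimates still hold, since $s\ge s_i$ and $K\ge K_i$ for $i\in I_+$. Now $\rho\to e^\Lambda$ as $\varepsilon\downarrow0$, and so $\limsup_nV_n\le e^\Lambda g$.

#### Establishing the lower bound

By Proposition 3.1, we may assume that $\Lambda>0$. Fix a line with $\Lambda_i=\Lambda$ and drop its subscript. Its variance is infinite.

For $s\in(0,1)$ and $u\ge0$,
$$((1-u)^+)^{1-s}-1+(1-s)u\ge(1-s)(u-1)^+-\frac s2\big[(u\wedge1)^2+(u\wedge1)^3\big]. \tag{7.4}$$
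For $u\ge1$, this is an equality. For $u<1$, it follows from $(1-u)^{-s}\ge1-s\log(1-u)$ and
$$u+(1-u)\log(1-u)=\sum_{k\ge2}\frac{u^k}{k(k-1)}\le\frac{u^2+u^3}{2}.$$

Fix $\varepsilon\in(0,\frac13)$ and $\ell>0$. Put
$$\xi(z)=\frac{S(z)}{\sigma^2(z)},\qquad\vartheta(z)=\frac{\mathbb E(Y\wedge z)^3}{z\sigma^2(z)}\le1,\qquad s=\frac{2(1-3\varepsilon)\min\{\xi(z),\varepsilon/2\}}{1+\vartheta(z)}<\varepsilon .$$
Taking expectations in (7.4) with $u=Y/z$ gives
$$\Gamma(1-s,z)\ge\frac{\sigma^2(z)}{z^2}\Big[(1-s)\xi(z)-\frac s2(1+\vartheta(z))\Big]\ge\frac{2\varepsilon S(z)}{z^2}.$$

Define $n=n(z)$ by $2\varepsilon\lambda nS(z)/z^2=\delta+d/\ell$. Since $S(z)/z^2=\mathbb E(Y/z-1)^+$, the function $n(z)$ is continuous and increases to infinity. With $K=z/\sqrt n$, Lemma 3.2 gives
$$V_{n(z)}(x)\ge K^s(x^{1-s}-\ell^{1-s}),\qquad\ell\le x\le K. \tag{7.5}$$

Let $z\to\infty$ along any sequence for which $\xi(z)\log\sigma^2(z)\to\Lambda$. The quantity $K^2$ is a constant multiple of $\xi(z)\sigma^2(z)$, and $\xi(z)\ge c/\log\sigma^2(z)$ eventually, for some $c>0$. Hence
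$$\log K\ge\big(\tfrac12+o(1)\big)\log\sigma^2(z)\to\infty .$$

If $\Lambda=\infty$, then $s\log K\to\infty$. Taking $\ell=x/2$ in (7.5) gives $V_{n(z)}(x)\to\infty$.

If $\Lambda<\infty$, then $\xi(z)\to0$, and $\vartheta(z)\to0$ by Lemma 7.1. Hence $s\to0$ and $\liminf s\log K\ge(1-3\varepsilon)\Lambda$. With $\ell=1$ and $\rho=e^{(1-3\varepsilon)\Lambda}$, we obtain
$$\liminf V_{n(z)}(x)\ge\rho(x-1),\qquad x\ge1. \tag{7.6}$$

#### Passing from large reserves to all reserves

Let $0<\Lambda<\infty$. By the upper bound and Helly's theorem, every subsequence of $V_{n(z)}$ has a further subsequence with a finite pointwise limit $v$. By Proposition 7.5, $w=v^\eta/\rho$ is concave and $\mathcal Hw\le0$. By (7.6), $w(x)\ge x-1$ for $x\ge1$. Concavity then forces $w'\ge1$ everywhere.

We claim that $g\le cw$ for every $c>1$. The function $g-cw$ is nonpositive at zero and tends to $-\infty$. Suppose that it has a positive maximum at $x$. Then $g'(x)=cw'(x)>1$, so $x<b$. Also $g''(x)\le cw''(x)$. This gives the contradiction $0=\mathcal Hg(x)<c\,\mathcal Hw(x)\le0$.

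Hence $v(x)\ge v^\eta(x-\eta)\ge\rho g(x-\eta)$, and $\eta\downarrow0$ gives $v\ge\rho g$. Therefore
$$\liminf V_{n(z)}(x)\ge e^{(1-3\varepsilon)\Lambda}g(x),\qquad x>0 .$$
Letting $\varepsilon\downarrow0$ completes part 2.

Under the assumption of part 3, every sequence $z\to\infty$ qualifies, and every large $n$ has the form $n(z)$. The lower bounds then hold for $\liminf_nV_n$, including when $\Lambda=\infty$. This completes part 3. $\square$

### 7.5 Proof of Theorem 5.2

For the lower bound, take a line of index $\alpha$ and $\gamma\in(\alpha-1,1)$. By Lemma 7.2 and the sign rule, $\Gamma_i(\gamma,z)/\overline F_i(z)$ has a positive limit. Let $z=n^{1/\alpha-\varepsilon}$ with $0<\varepsilon<1/\alpha-1/2$. Then $n\Gamma_i(\gamma,z)\to\infty$. Lemma 3.2 with $\ell=x/2$ gives
$$\liminf_n\frac{\log V_n(x)}{\log n}\ge(1-\gamma)\Big(\frac1\alpha-\frac12-\varepsilon\Big).$$

For the upper bound, take $\gamma\in(0,\alpha-1)$, $K=n^{1/\alpha-1/2+\varepsilon}$, $\eta=2Q_\infty/\delta$ and $R=0$. Put
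$$\phi_n(x)=\int_0^x\max\{1,K/u\}^{1-\gamma}\,\mathrm du .$$
On $[0,K]$, this is a multiple of $x^\gamma$. Hence $T_i\phi_n\le o(1)\phi_n$ on $[\eta,K]$, by the following parts of Lemma 7.3:

- part (a) for lines with finite variance;
- part (b), with $s=1-\gamma$, for the other lines of index 2;
- part (c) for lines with $\alpha_i<2$, because $\mathcal D_{\alpha_i}\phi_n(x)/\|\phi_n\|_x$ is a negative constant.

Every line satisfies $S_i(z)/z^2\le z^{-\alpha+o(1)}$. So $S_i(\sqrt nK)/K^2\to0$, and part (a) gives the same estimate on $[K,\infty)$. Thus, for large $n$,
$$\mathcal L_n^h\phi_n\le\big(Q_\infty/\eta-\delta+o(1)\big)\phi_n\le0\quad\text{on }[\eta,\infty).$$
Since $\phi_n'\ge1$, Theorem 3.3(1) yields $V_n(x)\le K^{1-\gamma}(x+\eta)^\gamma/\gamma$ for large $n$. Let $\varepsilon\downarrow0$ and $\gamma\to\alpha-1$ in both bounds. $\square$

### 7.6 Proof of Theorem 5.3

We have $S_i(y)=y\int_y^\infty\overline F_i$ and $y^2\overline F_i(y)\le4S_i(y/2)$. The stated condition is therefore equivalent to $S_i(y)\to0$ for all $i$.

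Suppose that it holds. Lemma 7.3(a) gives (7.3) for general treaties. Apply Proposition 7.4 to $g$ for unbounded rates, and to $g+\varepsilon\log(1+x)$ for bounded rates. With $\varepsilon\downarrow0$ and Proposition 3.1, this gives $\widetilde V_n\to g$.

Conversely, suppose that $\widetilde V_n\to g$, and let $W_n=\widetilde V_n^\eta$. Fix $i$, a point $x>0$ with $r(x)<\infty$, and $k>g(x)/g'(x)\ge x$. Let $h_j^0(y)=y\wedge\kappa_jr(x)$ for all $j$. Then
$$\lim_{\eta\downarrow0}\lim_{n\to\infty}\big[\mathcal L_n^{h^0}W_n(x)+f(W_n'(x))\big]=0 . \tag{7.7}$$

Let $h$ agree with $h^0$, except that $h_i(y)=y$ for $y>\sqrt nk$. For small $\eta$ and large $n$, we have $W_n(x)\le kW_n'(x)$. Hence
$$\Delta W_n(x,y/\sqrt n)\ge W_n'(x)\big(y/\sqrt n-k\big),\qquad y>\sqrt nk .$$
The jump terms that these replace contribute $O(\overline F_i(\sqrt nk))=o(1)$, and the loading term increases. By Theorem 3.3(2),
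$$0\ge\mathcal L_n^{h^0}W_n(x)+f(W_n'(x))+\lambda_iW_n'(x)\frac{S_i(\sqrt nk)}{k}-o(1).$$
Together with (7.7) and $g'(x)>0$, this gives $\limsup_{y\to\infty}S_i(y)=0$. $\square$

## 8 Conclusion

The excess-of-loss strategies of the diffusion model earn the diffusion value in a large portfolio for all claims with finite means. Whether they are asymptotically optimal depends on the tails, the dividend constraint and the available treaties. For unbounded rates and combined treaties, the exact condition is $\Lambda_i=0$ for all lines. For bounded rates and claims attracted to stable laws, it is $\alpha\ge\alpha^*$. For general treaties, it is $\overline F_i(y)=o(y^{-2})$.

Several questions remain. We give no rates of convergence. When several $\Lambda_i$ are positive and the ratios in (2.2) oscillate, Theorem 5.1 only bounds the upper limit of $V_n$. For $\alpha<\alpha^*$, we have a closed form for $U_\alpha$ only under the assumptions of Theorem 4.1(3). Dependent lines and penalties on the deficit at ruin are also left for future work.

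## Appendix A. Proof of Theorem 3.3

*Part 1.* Fix an admissible strategy and let $Z=X+\eta$. Then $Z\ge\eta$ before $\tau$, and $Z$ is bounded above on each finite time interval. The change-of-variables formula gives
$$e^{-\delta(t\wedge\tau)}\phi(Z(t\wedge\tau))=\phi(x+\eta)+\int_0^{t\wedge\tau}e^{-\delta s}\mathcal L_n^{h_s}\phi(Z(s-))\,\mathrm ds-D(t)+\mathcal M(t).$$
Here $\mathcal M$ is the compensated sum of the discounted changes in $\phi(Z)$ caused by claims. These changes are bounded on finite time intervals, so $\mathcal M$ is a martingale. The term $D(t)$ is the discounted decrease in $\phi(Z)$ caused by dividends.

For unbounded rates, $\phi'\ge1$ on $[\eta,\infty)$, so $D(t)$ is at least the weighted discounted dividends. For bounded rates, $\phi'\sum_ic_i\ge\sum_ia_ic_i-f(\phi')$. In both cases, the hypothesis and $\phi\ge0$ give
$$\mathbb E\sum_ia_i\int_{[0,t\wedge\tau]}e^{-\delta s}\,\mathrm dC_i(s)\le\phi(x+\eta)+\varepsilon/\delta .$$
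Let $t\to\infty$.

*Part 2.* Fix constant treaties $h$ and constant dividend rates $c_i$, with $c_i=0$ for unbounded rates. Let $p$ be the resulting drift, and let $\nu=n\sum_i\lambda_i$.

Start from $y\ge x>0$, and take $t$ so small that $x+pt>0$. Use these controls until time $t$ or the first claim, whichever comes first. Then follow a nearly optimal strategy for the largest point of a dyadic grid below the current reserve. This involves only countably many strategies. Refining the grid gives
$$\begin{aligned}
V_n(y)\ge{}&e^{-(\delta+\nu)t}V_n^-(y+pt)\\
&+\int_0^te^{-(\delta+\nu)s}\sum_i\Big[a_ic_i+n\lambda_i\,\mathbb EV_n^-\big(y+ps-h_i(Y_i)/\sqrt n\big)\Big]\mathrm ds,
\end{aligned}$$
where $V_n^-$ denotes the left limit.

Put $y=x+u$ and integrate against $\chi_\eta(u)\,\mathrm du$. Since $V_n^-=V_n$ outside a countable set, we obtain the same inequality at $x$ with both functions replaced by
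$$\overline W(y)=\int V_n(y+u)\chi_\eta(u)\,\mathrm du,\qquad y\in\mathbb R.$$
This function is smooth, nonnegative, and equal to $V_n^\eta$ on $[0,\infty)$. Differentiate at $t=0$ and discard its values on $(-\infty,0)$. The result is
$$\mathcal L_n^hV_n^\eta(x)+\sum_ic_i\big[a_i-(V_n^\eta)'(x)\big]\le0 .$$

For bounded rates, maximize over the $c_i$. For unbounded rates, $V_n(y+u)\ge V_n(y)+u$ for $y,u\ge0$, so $(V_n^\eta)'\ge1$ and $f((V_n^\eta)')=0$. Neither part uses the form of the treaties. $\square$
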